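# When a Correct Shared Representation Hurts: Sharp Thresholds for Negative Transfer in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative transfer is usually blamed on mismatched tasks. We ask whether it can occur without any mismatch: $n$ regression tasks in dimension $d$ share a $q$-dimensional representation, and a linear network of width exactly $q$ is trained to global optimality with maximum-likelihood task weights. We work in high dimension with $N\gg d$ samples. If $1/5<n/d<5$, there are such task families in which *every* task has a larger excess error, by a constant factor, than when trained alone. If $n/d$ is outside $[1/5,5]$, or more generally if $q/(n+d)$ stays below $1/6$, the average error improves for every family, whatever the signal strength. These constants are sharp. They follow from an exact phase diagram for when the truncated SVD at the true rank beats the larger ranks. For square matrices, the transition is at rank $4d/9$. The main tool is a new sharp bound on the signal carried by the discarded singular directions.

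## 1 Introduction

Multi-task learning trains related tasks through a common representation, so that each may generalize better than it would alone. For linear networks with a narrow shared layer, Liu et al. (2026) ask when this actually happens. Their error bound charges for the part of the task matrix that the layer cannot represent. In this work, we set that part to zero and study what can still go wrong.

Formally, let the task matrix $W^*\in\mathbb R^{d\times n}$ have rank at most $q$, and train a network of width $r\ge q$ with inverse-variance weights. Width $q$ gives the maximum-likelihood estimator of a correctly specified model. Width $\min(n,d)$ is the same as training each task separately. We investigate three questions: (1) Can width $q$ be worse than separate training, even for all tasks at once? (2) When is width $q$ better than the larger widths, whatever the tasks are? (3) How large can the loss be?

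Counting parameters suggests that width $q$ always wins, and it does win when the signal is very strong or $q$ is fixed. We show that this fails at moderate signal strength once $q$ is a large enough fraction of the dimensions, and we locate the transition.

### 1.1 Our Contributions

**Linear neural networks.** We answer the first question with a sharp dichotomy.

**Theorem (informal; see Theorem 4).** *A correct shared representation can hurt all tasks simultaneously if $1/5<n/d<5$. It improves the average task for every family if $n/d<1/5$ or $n/d>5$.*

Liu et al. (2026) work under the assumption $n\ll d$. For correctly specified networks, our result turns this into the sharp requirement $n/d<1/5$.

**Truncated SVD.** The network reduces to denoising a $d\times n$ matrix, for which we prove the following.

- We give an explicit function $\Gamma$ such that rank $q$ beats the larger ranks for every signal when $q<\Gamma(d-q,n-q)$, and fails to do so when $q>\Gamma(d-q,n-q)$ (Theorem 2).
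- We compute the exact worst-case loss when $n-q=o(d)$, including the case where one direction is discarded (Theorem 3).

| Source | Regime | Signal | Conclusion at the true rank |
|---|---|---|---|
| Vu et al. (2021) | any size | vanishing noise | risk is a fraction $q(n+d-q)/(nd)$ of the untruncated risk |
| Gavish and Donoho (2014) | $q$ fixed | arbitrary | worst-case risk $5qd$ for $n=d$ |
| Liu et al. (2026) | $n\ll d$ | gap above the noise norm | sufficient condition for benefit |
| Ours | $q$ up to order $d$ | arbitrary | sharp thresholds for benefit |

### 1.2 Related Work

The shared-layer model was analyzed by Wu et al. (2020), Yang et al. (2025) and Liu et al. (2026). It is a form of reduced-rank regression, for which Bunea et al. (2011) proved bounds of optimal order. Cai et al. (2026) obtained sharp rates for estimating a shared subspace. Bounds up to constant factors cannot settle our questions, since the competing errors have the same order.

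The closest result is the fixed-rank analysis of Gavish and Donoho (2014). Donoho and Gavish (2014) allow proportional rank, but treat soft thresholding. Mukherjee et al. (2015) derived an unbiased estimate of the degrees of freedom of reduced-rank regression, which exceeds the parameter count. Janson et al. (2015) showed that nonconvex constraints can inflate degrees of freedom without bound. To our knowledge, no earlier work determines when the true rank constraint is uniformly beneficial.

We use the limiting spectrum of Dozier and Silverstein (2007a,b), with the change of variables studied by Capitaine (2014). The quantity $\sqrt x\,\xi(x)$ below is the optimal denoiser of Troiani et al. (2022). Our counting identity is the imaginary part of a log-determinant formula of the kind given by Hachem et al. (2007). The new step is to optimize $\xi$ over all signals subject to that identity.

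## 2 Problem Setup and Preliminaries

**Notation.** We write $s_1(M)\ge s_2(M)\ge\cdots$ for singular values, $\|M\|=s_1(M)$, and $[M]_r$ for the best rank-$r$ approximation. The total mass of a measure $\nu$ is $|\nu|$.

**Data.** Following Liu et al. (2026), there are $n=K+1$ tasks with labels $Y_i=Xw_i^*+\epsilon_i$. The rows of $X\in\mathbb R^{N\times d}$ are independent $\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$. The noise vectors $\epsilon_i\sim\mathcal N(0,\sigma_i^2I)$, $\sigma_i>0$, are independent of each other and of $X$. We assume
$$\operatorname{rank}W^*\le q<m:=\min(n,d),\qquad W^*=[w_1^*,\dots,w_n^*].$$

**Linear neural networks.** Let $\Lambda=\operatorname{diag}(1/\sigma_i)$. A network of width $r$ minimizes $\|(XW-Y)\Lambda\|_F^2$ over matrices of rank at most $r$. The solution is $\hat W=X^\dagger[P_XY\Lambda]_r\Lambda^{-1}$, where $P_X=XX^\dagger$.

**Learning goal.** The normalized excess test error of task $i$ is
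$$\mathcal E_i(r)=\sigma_i^{-2}\,\mathbb E\|\Sigma_x^{1/2}(\hat w_i-w_i^*)\|^2 .$$
Separate training gives $\mathcal E_i(m)=\mathcal E_0:=d/(N-d-1)$ for every task.

For a $d\times n$ matrix $S$ and noise $Z$ with independent $\mathcal N(0,1)$ entries, define
$$R_S(r)=\mathbb E\|[S+Z]_r-S\|_F^2,\qquad\text{so that }R_S(m)=nd.$$

**Proposition 1.** *Let $d\to\infty$, $n/d\to\gamma\in(0,\infty)$ and $N/d\to\infty$. Put $H=\Sigma_x^{-1/2}X^\top X\Sigma_x^{-1/2}$ and $S=H^{1/2}\Sigma_x^{1/2}W^*\Lambda$. Uniformly in $W^*$ and $q\le r\le m$,*
$$N\sum_{i}\big(\mathcal E_i(r)-\mathcal E_i(q)\big)=\mathbb E_X\big[R_S(r)-R_S(q)\big]+o\big((m-q)d\big).$$

The proof is in Appendix A.

## 3 When Does the Correct Width Help?

### 3.1 A Phase Diagram for the Truncated SVD

The risk $R_S$ is invariant under transposition, so we assume $n\le d$ here. Let $p=d-q$ and $k=n-q\ge1$. We consider sequences with
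$$d\to\infty,\qquad (p,k,q)/d\to(\bar p,\bar k,\bar q),\qquad \bar p>0.$$
The case $\bar k=0$, for example $k=1$, is allowed. Define
$$\Gamma(p,k)=\inf_{0<\theta<1}\frac{\theta p+(1-\theta)k}{4w(1+w)},\qquad w=\theta(1-\theta).$$

**Theorem 2.**

*(a) Suppose $\bar q<\Gamma(\bar p,\bar k)$. For every $\varepsilon\in(0,1]$ there is $c>0$ such that, for all large $d$, all $S$ of rank at most $q$, and all $r$ with $q+\varepsilon k\le r\le n$,*
$$R_S(r)\ge R_S(q)+c\,kd.$$

*(b) Suppose $\bar q>\Gamma(\bar p,\bar k)$. There is $c>0$ such that, for all large $d$, some $S$ with $q$ equal nonzero singular values and some $r\in(q,n]$ satisfy*
$$R_S(r)\le R_S(q)-c\,kd.$$

**Remark.** Since $w(1+w)\le\min(\theta,1-\theta)$, we have
$$\Gamma(p,k)\ge\frac{p+k}{4},\qquad \Gamma(p,0)=\frac p4,\qquad\Gamma(p,p)=\frac{4p}{5}. \tag{1}$$
Thus the true rank is safe whenever $q/(n+d)$ stays below $1/6$. For square matrices the transition is at $q=4d/9$, whereas extrapolating the fixed-rank risk $5qd$ would predict trouble from $q=d/5$.

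When few directions are discarded, we obtain the exact worst case.

**Theorem 3.** *If $\bar k=0$, then*
$$\sup_{\operatorname{rank}S\le q}\frac{R_S(q)-nd}{pk}\;\longrightarrow\;\frac{2\sqrt{\bar q}-\sqrt{\bar p}}{\sqrt{\bar q}+\sqrt{\bar p}} .$$
*The limit is attained when all $q$ nonzero squared singular values of $S$ equal $q+\sqrt{pq}$.*

### 3.2 Consequences for Transfer Learning

**Theorem 4.** *Let $d\to\infty$, $n/d\to\gamma\in(0,\infty)$ and $N/d\to\infty$.*

*(a) If $\limsup q/(n+d)<1/6$, there is $c>0$ such that, for all large $d$ and every $W^*$ of rank at most $q$,*
$$\frac1n\sum_i\mathcal E_i(q)\le\Big(1-c\,\frac{m-q}{d}\Big)\mathcal E_0 .$$
*If $\gamma\notin[1/5,5]$, this covers every $q<m$.*

*(b) If $1/5<\gamma<5$, there is $c>0$ such that, for all large $d$, some $q<m$ and some $W^*$ of rank $q$ satisfy*
$$\mathcal E_i(q)\ge(1+c)\,\mathcal E_0\qquad\text{for every task } i .$$

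**Remark.** Letting $\gamma\downarrow1/5$ in (b) shows that $1/6$ cannot be increased in (a). The harmful families have signal singular values below the noise norm, so they lie outside the gap condition of Liu et al. (2026).

## 4 Proofs of the Main Results

The proof has three main steps. We express the risk through the limiting spectrum (Section 4.1), bound the signal in the discarded directions (Section 4.2), and show that the bound is sharp (Section 4.3). Section 4.4 treats $\bar k=0$, where the limiting spectrum alone is not enough. Section 4.5 returns to the network.

Until Section 4.5, divide $S$ and $Z$ by $\sqrt d$, keeping $R_S$ on its original scale. Write $M=S+Z=\sum_js_ju_jv_j^\top$ and $\zeta_j=u_j^\top Zv_j$. Expanding $\|Z-(M-[M]_r)\|_F^2$ gives
$$R_S(r)-R_S(q)=d\sum_{q<j\le r}\mathbb E\big[2s_j\zeta_j-s_j^2\big]. \tag{2}$$
Weyl's inequality gives $s_j\le\|Z\|$ for $j>q$.

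To prove a bound uniformly in $S$, it suffices to prove it along a further subsequence of any given sequence. We may therefore assume that $d^{-1}\sum_{i\le q}\delta_{s_i(S)^2}$ converges vaguely to a measure $\nu$ on $[0,\infty)$, with $|\nu|\le\bar q$.

### 4.1 The Limiting Spectrum

**Proposition 5 (restated from Dozier and Silverstein, 2007a,b).** *The measures $d^{-1}\sum_{j\le n}\delta_{s_j^2}$ converge vaguely in probability to an atomless measure $\mu$ of mass $\bar k+|\nu|$. The transform $G(z)=\int(z-x)^{-1}d\mu(x)$ extends continuously from $\mathbb C^+$ to $\mathbb R\setminus\{0\}$. Put*
$$A=z(1-G),\qquad B=A-(\bar p-\bar k),\qquad \omega=AB/z .$$
*If $\mu\neq0$ and $z\in\mathbb C^+$, then $G(z)$ is the unique solution with $\operatorname{Im}G<0$ and $\operatorname{Im}(zG)\le0$ of*
$$\frac1{1-G}=1+\frac{\bar k}{\omega}+\int\frac{d\nu(t)}{\omega-t}. \tag{3}$$

The original statement assumes that no signal mass escapes to infinity. Appendix B.1 removes this assumption. Multiplying (3) by $\omega$ gives
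$$A=\bar p+\Omega,\qquad B=\bar k+\Omega,\qquad \Omega=\omega+\int\frac{\omega\,d\nu(t)}{\omega-t}. \tag{4}$$

Call $x>0$ a *bulk point* if $y:=\operatorname{Im}A(x)>0$. Since $y/(\pi x)$ is the density of $\mu$, this holds $\mu$-almost everywhere. Define
$$F(x)=\mu([0,x]),\qquad P=\operatorname{Re}(A+B),\qquad \xi(x)=P/x-1 .$$

**Lemma 6.** *If $\bar k>0$ and $(r-q)/d\to\bar\varepsilon>0$, then*
$$\frac{R_S(r)-R_S(q)}{d^2}\longrightarrow\int_{\{\bar k-\bar\varepsilon<F(x)<\bar k\}}x\,\big(1-2\xi(x)\big)\,d\mu(x).$$

The proof is in Appendix B.2. One can read $\xi$ as the fraction of an observed singular value that is signal. Discarding a direction helps when this fraction is below $1/2$.

### 4.2 Bounding the Signal in the Discarded Directions

Fix a bulk point. By (3), $\operatorname{Im}\omega>0$ on $\mathbb C^+$, so $\operatorname{Im}\omega(x)=yP/x\ge0$. If $P=0$, then $\omega(x)=-|A|^2/x<0$ and the right side of (3) is real, a contradiction. Hence $P>0$, and the angles
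$$\alpha=\arg A,\qquad\beta=\arg B,\qquad\psi=\arg\omega=\alpha+\beta$$
satisfy $0<\alpha\le\beta$ and $\psi<\pi$.

For $t\ge0$, consider the triangle with vertices $0,t,\omega$. Let $\phi=\pi-\arg(\omega-t)$ be its angle at $t$, and put $\rho=|\omega|/|t-\omega|$ and $\tau=t/|t-\omega|$. Then
$$\sin\phi=\rho\sin\psi,\qquad\tau=\cos\phi+\rho\cos\psi. \tag{5}$$

Let $T=y/\sin\psi$, $\theta=\sin\alpha/(\sin\alpha+\sin\beta)$ and $w=\theta(1-\theta)$. Recall that $\operatorname{Im}\omega=y(1+\xi)$. Taking imaginary parts of $\Omega$ and $\Omega/\omega$ in (4) gives
$$\xi T=\int\rho\tau\,d\nu,\qquad\operatorname{Re}\Omega=y\cot\psi+\int\rho^2d\nu. \tag{6}$$
Since $\bar p=y\cot\alpha-\operatorname{Re}\Omega$ and $\bar k=y\cot\beta-\operatorname{Re}\Omega$, we also have
$$\bar p=\frac{1-\theta}{\theta}\,T-\int\rho^2d\nu,\qquad\bar k=\frac{\theta}{1-\theta}\,T-\int\rho^2d\nu. \tag{7}$$

A direction is discarded when $F(x)\le\bar k$. The next lemma expresses this constraint in the same variables. Define
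$$\chi(u)=u-\sin u\cos u,\qquad J=\alpha\cot\alpha+\beta\cot\beta-\psi\cot\psi-1 .$$

**Lemma 7.** *At every bulk point,*
$$\pi\big(\bar k-F(x)\big)=\bar p\alpha+\bar k\beta-\int\phi\,d\nu+(\xi-1)y=yJ-\int\big[\chi(\phi)+\rho^2\chi(\psi)\big]d\nu. \tag{8}$$

*Proof.* For $z\in\mathbb C^+$, we claim that
$$\int\arg(z-x')\,d\mu(x')=\bar k\arg\omega+\int\arg(\omega-t)\,d\nu+(\bar p-\bar k)\arg(1-G)+\operatorname{Im}(z+\omega-2A).$$
Both sides are imaginary parts of holomorphic functions. By (3) and $\omega'/\omega=A'/A+A'/B-1/z$, the derivative on the right is
$$B\frac{\omega'}{\omega}+(\bar p-\bar k)\Big(\frac{A'}{A}-\frac1z\Big)+1-2A'=1-\frac Az=G,$$
which is also the derivative on the left. As $z\to i\infty$, we have $\omega\sim z$ and
$$z+\omega-2A=zG^2-(\bar p-\bar k)(1-G)\to\bar k-\bar p.$$
So both sides tend to $\pi|\mu|/2$, which proves the claim. Letting $z\to x$ gives the first equality in (8).

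For the second, (6) gives $\bar p\alpha+\bar k\beta-y=yJ-\psi\int\rho^2d\nu$. Equations (5) and (6) give
$$\xi y=\int(\sin\phi\cos\phi+\rho^2\sin\psi\cos\psi)\,d\nu.$$
Adding these and subtracting $\int\phi\,d\nu$ finishes the proof. ∎

We also need two elementary inequalities, proved in Appendix B.3.

**Lemma 8.** *Let $\kappa=1-\cos\psi$. Then $1/w-2\kappa>0$, and*
$$J\le\frac{\chi(\psi)}{(1/w-2\kappa)\sin\psi}, \tag{9}$$
$$4\rho\tau-\rho^2-(1/w-2\kappa)\,\rho^2\big(1+\rho(\cos\psi)_+\big)\le4w(1+w)\quad\text{for all }t\ge0. \tag{10}$$

**Proposition 9.** *If $\bar q<\Gamma(\bar p,\bar k)$, then $\xi(x)<1/2$ at every bulk point with $F(x)\le\bar k$.*

*Proof.* From $\chi(u)=2\int_0^u\sin^2$ and $\tfrac23\sin^3u=2\int_0^u\sin^2\cos$, we get
$$\chi(u)\cos u\le\tfrac23\sin^3u\le\chi(u)\qquad(0\le u\le\pi).$$
With (5), this gives $\chi(\phi)\ge\rho^3\chi(\psi)(\cos\psi)_+$. Hence $F(x)\le\bar k$, (8) and (9) imply
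$$(1/w-2\kappa)\int\rho^2\big(1+\rho(\cos\psi)_+\big)d\nu\le T.$$
Now integrate (10) against $\nu$ and use (6):
$$4\xi T-\int\rho^2d\nu-T\le4w(1+w)\bar q .$$
By (7), $T-\int\rho^2d\nu=\theta\bar p+(1-\theta)\bar k$. Therefore
$$(4\xi-2)T\le4w(1+w)\bar q-\big[\theta\bar p+(1-\theta)\bar k\big]\le4w(1+w)\big(\bar q-\Gamma(\bar p,\bar k)\big)<0.\qquad∎$$

Lemma 6 and Proposition 9 give a strictly positive limit along every convergent subsequence. This proves Theorem 2(a) for $\bar k>0$.

### 4.3 Sharpness of the Boundary

Let $\bar k>0$ and $\bar q>\Gamma(\bar p,\bar k)$. We run the calculation backwards to construct a bulk point with $F(x)=\bar k$ and $\xi(x)>1/2$.

**Construction.** Given $(\theta,\rho)\in(0,1)\times(0,\infty)$ and a small $\psi>0$, define $\alpha,\beta$ by $\alpha+\beta=\psi$ and $\sin\alpha/\sin\beta=\theta/(1-\theta)$. Define an acute $\phi$ and $\tau$ by (5). Set
$$T=\frac{\bar q\,[\chi(\phi)+\rho^2\chi(\psi)]}{J\sin\psi},\quad \xi=\frac{\bar q\rho\tau}{T},\quad\omega=T(1+\xi)e^{i\psi},\quad t=\frac{|\omega|\tau}{\rho},\quad\nu=\bar q\,\delta_t .$$
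Let $(p',k')$ be the right sides of (7). As $\psi\to0$, we have $J\sim\frac23w\psi^2$ and $\chi(\psi)\sim\frac23\psi^3$. So, locally uniformly in $(\theta,\rho)$,
$$\xi\to\frac w\rho,\qquad\frac{(p',k')}{\bar q}\to\Big(\frac{\rho^2(1+\rho)}{\theta^2}-\rho^2,\ \frac{\rho^2(1+\rho)}{(1-\theta)^2}-\rho^2\Big). \tag{11}$$

**Matching the dimensions.** The limiting map $(\theta,\rho)\mapsto(p',k')$ is a homeomorphism onto $(0,\infty)^2$. Indeed, inverting it amounts to solving
$$\sqrt{\frac{1+\rho}{1+p'/(\bar q\rho^2)}}+\sqrt{\frac{1+\rho}{1+k'/(\bar q\rho^2)}}=1,$$
and the left side increases strictly from $0$ to $\infty$ in $\rho$.

We claim that the preimage of $(\bar p,\bar k)$ has $\rho<2w$. Both coordinates in (11) increase with $\rho$. At $\rho=2w$ they equal
$$p_0(\theta)=4(1-\theta)^3(1+3\theta),\qquad k_0(\theta)=4\theta^3(4-3\theta).$$
For fixed $\theta'$, the function $\theta'p_0(\theta)+(1-\theta')k_0(\theta)$ has derivative $48w(\theta-\theta')$. Its value at $\theta=\theta'$ is $4w'(1+w')$, where $w'=\theta'(1-\theta')$. Hence $\Gamma(p_0,k_0)=1$. Since $\Gamma$ is monotone and homogeneous, $\rho\ge2w$ would force $\Gamma(\bar p,\bar k)\ge\bar q$. This proves the claim.

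By Brouwer's fixed-point theorem, for small $\psi>0$ there are parameters near this preimage with $(p',k')=(\bar p,\bar k)$ exactly. By (11), they have $\xi>1/2$.

**Identifying the solution.** By construction, $\operatorname{Im}\Omega=T\sin\psi$, and $\bar p+\Omega$ and $\bar k+\Omega$ have arguments $\alpha$ and $\beta$. So the rational function $z(\omega)=(\bar p+\Omega)(\bar k+\Omega)/\omega$ takes a positive real value $x$ at our $\omega$.

By the open mapping theorem, there are $\omega'\to\omega$ with $z(\omega')\in\mathbb C^+$. For $\omega'$ near $\omega$, the number $1-(\bar p+\Omega(\omega'))/z(\omega')$ solves (3) with the required signs, so it equals $G(z(\omega'))$. By continuity, $x$ is a bulk point with the constructed values of $\omega$ and $\xi$. Our choice of $T$ and (8) give $F(x)=\bar k$.

The density is positive and $\xi>1/2$ in a neighborhood of $x$. Lemma 6 with a small $\bar\varepsilon$ now proves Theorem 2(b) for $\bar k>0$.

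### 4.4 Discarding Few Directions

Let $\bar k=0$. For $\sigma>0$ and $\omega<0$, define
$$b_\sigma(\omega)=1-\sigma^2\!\int\frac{d\nu(t)}{t-\omega},\qquad z_\sigma(\omega)=\omega b_\sigma^2+\sigma^2\bar p\,b_\sigma,\qquad e(\sigma)=\sup_{\omega<0,\ b_\sigma(\omega)>0}z_\sigma(\omega).$$
We omit $\sigma$ when it equals $1$. Put $P=\bar p+2\omega b$ and $I_2=\int(t-\omega)^{-2}d\nu$, so that $z'=b^2-PI_2$.

On the interval where $b>0$, $b$ is nonincreasing, while $P$ and $I_2$ are nondecreasing. So $z$ first increases and then possibly decreases. It is positive near the right endpoint, and tends to $0$ there if $b$ does. Hence $e>0$ is attained at some $\omega_*\le0$, with $\omega_*=0$ understood as a limit. At this point,
$$b>0,\qquad 0<P\le\bar p,\qquad PI_2\le b^2\ \text{ with equality if }\omega_*<0,\qquad e=\tfrac12(P+\bar p)\,b. \tag{12}$$

**Lemma 10.** *For fixed $\sigma>0$, $\mathbb E\,s_j(S+\sigma Z)^2\to e(\sigma)$ uniformly over $q<j\le n$.*

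The proof is in Appendix B.4.

**The limiting risk.** Fix $q\le r<n$. The sum $\sum_{j>r}s_j(S+\sigma Z)^2$ is the minimum of $\|(S+\sigma Z)V\|_F^2$ over orthonormal $(n-r)$-frames $V$. Using the minimizer for $\sigma=1$ gives
$$\sum_{j>r}s_j\big(S+(1+h)Z\big)^2\le\sum_{j>r}\big(s_j^2+2hs_j\zeta_j+h^2\|Z\|^2\big).$$
Let $\bar\zeta$ be a limit point of $(n-r)^{-1}\sum_{j>r}\mathbb E s_j\zeta_j$. For small $h$ of either sign, Lemma 10 gives
$$z_{1+h}(\omega_*)\le e(1+h)\le z_1(\omega_*)+2h\bar\zeta+4h^2 .$$
Therefore $\bar\zeta=\frac12\partial_\sigma z_\sigma(\omega_*)|_{\sigma=1}=2e-P$. By (2), uniformly over $q\le r\le n$,
$$\frac{R_S(r)-R_S(q)}{kd}=\frac{r-q}{k}\,(3e-2P)+o(1). \tag{13}$$

**The worst signal.** Put $u=\sqrt P$, $v=\sqrt{\bar p}$ and $a=\sqrt{\bar q}$, so that $u\le v$. By Cauchy–Schwarz and (12), $1-b\le a\sqrt{I_2}\le ab/u$. Hence
$$e\ge\frac{u(u^2+v^2)}{2(u+a)}.$$
Also $1-b\ge-\omega_*I_2=-\omega_*b^2/P$, which rearranges to $e\le u^2$. Together these bounds give $v^2\le u^2+2ua$. The first one also gives
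$$3e-2P-\frac{v^2(v-2a)}{v+a}\ \ge\ \frac{v-u}{u+a}\left[\frac{u(u+v+4a)}{2}-\frac{av(v-2a)}{v+a}\right].$$
The first term in the bracket is at least $u^2+2ua\ge v^2$, and the second is at most $v^2$. So
$$3e-2P\ge\bar p\,\frac{\sqrt{\bar p}-2\sqrt{\bar q}}{\sqrt{\bar p}+\sqrt{\bar q}}. \tag{14}$$

For $\nu=\bar q\,\delta_{a(a+v)}$ with $\bar q>0$, we have $b(0)=v/(v+a)$ and $z'(0)=0$. Thus $\omega_*=0$, $P=\bar p$, and (14) is an equality. It is also an equality when $\bar q=0$. Now (13) and (14) prove Theorem 3. Since $\Gamma(\bar p,0)=\bar p/4$, they also prove both parts of Theorem 2 for $\bar k=0$. ∎

### 4.5 Proof of Theorem 4

**Part (a).** Transpose if necessary and pass to a subsequence. The assumption becomes $4\bar q<\bar p+\bar k$, so (1) and Theorem 2(a) apply with $\varepsilon=1$. Proposition 1 transfers the bound to the network. If $\gamma\notin[1/5,5]$, then $\lim m/(n+d)<1/6$, which covers every $q<m$.

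**Part (b).** We first find a deterministic $S$ with equal nonzero singular values, $\bar k>0$, and $R_S(q)\ge(1+c)nd$. Assume $n\le d$ by transposition.

If $1/5<\gamma<1$, the limit in Theorem 3 is positive for every sequence with $k=o(d)$. By a diagonal argument, the same flat signal gives a positive lower limit for $k=\lceil\delta d\rceil$ with some fixed $\delta>0$.

If $\gamma=1$, take $\bar q=0.96$ and $\nu=\bar q\,\delta_{2\bar q}$, so that $\bar p+\bar k\le\bar q/10$. Suppose a bulk point has $F(x)\le\bar k$ and $\xi\le1/2$. The first equality in (8) gives $\phi\le\pi/10$. Write $2\bar q-\omega=\bar qL\exp(-i\phi)$. By (6), $2/L^2=\xi/(1+\xi)\le1/3$, so $L\ge\sqrt6$. Then (4) gives
$$P=\bar p+\bar k+2\bar q\big[3-(L+2/L)\cos\phi\big]\le\bar q\Big[6.1-\frac{16}{\sqrt6}\cos\frac{\pi}{10}\Big]<0,$$
contradicting $P>0$. Thus $\xi>1/2$ on all discarded directions, and Lemma 6 with $r=n$ gives the claim.

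We now build the tasks, in the original orientation and scale. Let $s$ be the common singular value just found. Choose $U\in\mathbb R^{d\times q}$ and $V\in\mathbb R^{n\times q}$ with orthonormal columns, such that $VV^\top$ has constant diagonal. Such a $V$ exists by the Schur–Horn theorem. Define $W^*$ by
$$\Sigma_x^{1/2}W^*\Lambda=sN^{-1/2}UV^\top.$$
Since $\|H/N-I\|\to0$ in probability, the random signal in Proposition 1 has the same limit $\nu$. Lemma 6, bounded convergence and Proposition 1 give $n^{-1}\sum_i\mathcal E_i(q)\ge(1+c')\mathcal E_0$.

It remains to show that all tasks have the same error. Let $\Delta=\Sigma_x^{1/2}(\hat W-W^*)\Lambda$. If an orthogonal matrix $O$ commutes with $VV^\top$, then $UV^\top O=O'UV^\top$ for some orthogonal $O'$. By (15) below and the rotational invariance of $H$ and $Z$, the matrix $\mathbb E\Delta^\top\Delta$ commutes with every such $O$. It is therefore a linear combination of $I$ and $VV^\top$. Its diagonal entries, which are the $\mathcal E_i(q)$, are all equal. ∎

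## 5 Conclusion

We determined when a correctly specified shared layer is uniformly beneficial in a linear network. It can hurt every task when the number of tasks is within a factor of five of the dimension, and it helps on average outside that range. Behind this dichotomy is an explicit boundary, beyond which a network wider than the truth can generalize better.

Our results are asymptotic, assume Gaussian data with $N\gg d$, and leave the critical cases undecided. Theorem 2(a) does not compare widths that differ by $o(k)$. Finally, the better width in Theorem 2(b) need not be $n$, so the exact boundary for beating separate training at a fixed $\bar k>0$ remains open.

## Appendix A. Omitted Items in Section 2

**Proof of Proposition 1.** The matrix $Q=X\Sigma_x^{-1/2}H^{-1/2}$ has orthonormal columns. We have $P_XY\Lambda=Q(S+Z)$, where $Z=Q^\top[\epsilon_1,\dots,\epsilon_n]\Lambda$ is standard Gaussian and independent of $X$. Hence
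$$\Sigma_x^{1/2}(\hat W-W^*)\Lambda=H^{-1/2}\Delta_r,\qquad\Delta_r=[S+Z]_r-S. \tag{15}$$
For $r\ge q$, the matrix $Z-\Delta_r$ has rank at most $m-q$ and norm at most $\|Z\|$. So $\Delta_r\Delta_r^\top-ZZ^\top$ has nuclear norm at most $3(m-q)\|Z\|^2$. Replacing $NH^{-1}$ by $I$ in
$$\mathbb E\operatorname{tr}\big[NH^{-1}(\Delta_r\Delta_r^\top-\Delta_q\Delta_q^\top)\big]$$
therefore costs $O((m-q)d)\,\mathbb E\|NH^{-1}-I\|$. The last expectation tends to zero by the standard singular-value and inverse-moment bounds for an $N\times d$ Gaussian matrix. ∎

## Appendix B. Omitted Items in Section 4

### B.1 Escaping Mass in Proposition 5

Choose $L_d\to\infty$ so slowly that the signal measure restricted to $[0,L_d^2]$ converges weakly to $\nu$. In the singular bases of $S$, let $M_{11}$ be the square block of $M$ belonging to the singular values above $L_d$. Then $\|M_{11}^{-1}\|=O_P(1/L_d)$, and the off-diagonal blocks are $O_P(1)$. Block elimination gives, in operator norm,
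$$M=(I+o_P(1))\operatorname{diag}\big(M_{11},\,M_{22}+o_P(1)\big)(I+o_P(1)).$$
So $M$ and $M_{22}$ have the same vague spectral limit. The block $M_{22}$ has the same $p$ and $k$. The cited theorems apply to it, with signal distribution $(\bar k\delta_0+\nu)/(\bar k+|\nu|)$. If $\bar k+|\nu|=0$, then $\mu=0$ and (3) holds trivially. ∎

### B.2 Proof of Lemma 6

Take $\varphi\in C_c^\infty(0,\infty)$ and put $f(x)=x\varphi(x)$ and $x_j=s_j^2$. The divergence formula for spectral maps (Candès et al., 2013) states that $M\mapsto M\varphi(M^\top M)$ has divergence
$$\sum_j\big[(d-n+1)\varphi(x_j)+2x_j\varphi'(x_j)\big]+\sum_{i\ne j}\frac{f(x_i)-f(x_j)}{x_i-x_j}.$$
The divided difference is continuous and vanishes at infinity. Gaussian integration by parts and Proposition 5 give
$$\begin{aligned}\frac1d\sum_j\mathbb E\,\varphi(x_j)s_j\zeta_j&\to(\bar p-\bar k)\int\varphi\,d\mu+\iint\frac{f(x)-f(x')}{x-x'}\,d\mu\,d\mu\\&=\int\varphi\,\big(\bar p-\bar k+2x\operatorname{Re}G\big)\,d\mu=\int\varphi\,x(1-\xi)\,d\mu .\end{aligned}$$
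For the middle equality, replace $1/(x-x')$ by $\operatorname{Re}(x-x'+i\eta)^{-1}$ and let $\eta\downarrow0$, using the continuity of $G$.

The set $\{\bar k-\bar\varepsilon<F<\bar k\}$ is a bounded open interval. Take $0\le\varphi\le1$ supported in it, with $\int\varphi\,d\mu\ge\bar\varepsilon-\delta$. With probability tending to one, all $x_j$ in the support of $\varphi$ have $q<j\le r$, and
$$\sum_{q<j\le r}(1-\varphi(x_j))\le2\delta d.$$
Each summand in (2) is at most $3\|Z\|^2$ in absolute value. So $d^{-2}(R_S(r)-R_S(q))$ is within $O(\delta)+o(1)$ of $\int\varphi\,x(1-2\xi)\,d\mu$. The same bound on the summands shows that this integrand is bounded $\mu$-almost everywhere on the interval. Let $\delta\to0$. ∎

### B.3 Proof of Lemma 8

The identity $\sin^2\psi=\sin^2\alpha+\sin^2\beta+2\sin\alpha\sin\beta\cos\psi$ gives
$$\frac1w-2\kappa=\frac{\sin^2\psi}{\sin\alpha\sin\beta}>0.$$
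Let $c(u)=-(u\cot u)'=\chi(u)/\sin^2u$. Then (9) says that $J\le c(\psi)\sin\alpha\sin\beta/\sin\psi$.

Fix $\psi$ and let $\alpha$ run over $[0,\psi/2]$. Both sides vanish at $\alpha=0$. The function $c$ has an odd Taylor series with nonnegative coefficients, and $\sin u/u$ decreases on $(0,\pi)$. Hence
$$\frac{dJ}{d\alpha}=c(\beta)-c(\alpha)\le\frac{\beta-\alpha}{\psi}\,c(\psi)\le\frac{\sin(\beta-\alpha)}{\sin\psi}\,c(\psi).$$
The last expression is the derivative of the right side, which proves (9).

For (10), put $a=2w\le1/2$. From $\cos\phi\le1-\frac12\sin^2\phi$ and (5),
$$\tau\le1+(1-\kappa)\rho-\tfrac12\kappa(2-\kappa)\rho^2 .$$
So the right side of (10) minus the left side is at least
$$\frac2a(\rho-a)^2+a^2+(2\kappa-3)\rho^2+2\rho^3\cdot\begin{cases}\kappa+(1-\kappa)/a,&0\le\kappa\le1,\\ \kappa(2-\kappa),&1\le\kappa\le2.\end{cases}$$
This is concave in $\kappa$ on each interval, so three values suffice.

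- At $\kappa=0$, it equals $(\rho-a)^2(2+2\rho+a)/a\ge0$.
- At $\kappa=1$, it equals $\frac2a(\rho-a)^2+a^2-\rho^2+2\rho^3$. This is nonnegative for $\rho\le a$. For $\rho=a+h>a$, it is at least $h^2/a-2ah+a^3=(h-a^2)^2/a\ge0$.
- At $\kappa=2$, every term is nonnegative. ∎

### B.4 Proof of Lemma 10

By scaling, assume $\sigma=1$. It suffices to bound $s_n$ from below and $s_{q+1}$ from above.

**Lower bound.** Let $g\in\mathbb R^d$ and $h\in\mathbb R^n$ have independent $\mathcal N(0,1/d)$ entries. The min-max comparison of Gordon (1985) gives
$$\mathbb E\,s_n(S+Z)\ge\mathbb E\min_{\|v'\|=1}\big(\|Sv'+g\|+h^\top v'\big).$$
Take $\omega<\omega_*$ with $z=z(\omega)>0$, and note that $z'(\omega)\ge0$. Put $a_1=(\bar p+\omega b)/\sqrt z$ and $a_2=\omega b/\sqrt z<0$, so that $a_1a_2=\omega$.

Assume that $S$ is diagonal with entries $\sqrt{t_i}$, where $t_i=0$ for $i>q$. Define
$$u_i=\frac{a_2g_i+\sqrt{t_i}\,h_i}{\omega-t_i}\quad(i\le d),\qquad v_i=\frac{\sqrt{t_i}\,g_i+a_1h_i}{\omega-t_i}\quad(i\le n),$$
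with $h_i=0$ for $i>n$. Then $S^\top u+h=a_2v$. The coefficients are bounded, continuous in $t_i$, and vanish at infinity. Using $\int t(t-\omega)^{-2}d\nu=1-b+\omega I_2$, the law of large numbers gives
$$\begin{aligned}\|u\|^2&\to\frac{\bar p}{a_1^2}+1-b+(a_2^2+\omega)I_2=1-\frac{\omega bz'}{z},\\ \|v\|^2&\to1-b+(a_1^2+\omega)I_2=1-\frac{z'}b\le1,\\ u^\top g&\to\frac{\bar p}{a_1}-a_2(1-b)=\sqrt z+|a_2| .\end{aligned}$$
For every unit vector $v'$,
$$\|Sv'+g\|+h^\top v'\ge\frac{u^\top g-|a_2|\,\|v\|}{\|u\|}-\Big|1-\frac1{\|u\|}\Big|\,\|h\| .$$
The left side is also at least $-\|h\|$, so Fatou's lemma applies. Finally let $\omega\uparrow\omega_*$, for which $\omega bz'\to0$. This gives $\liminf\mathbb E s_n\ge\sqrt e$, and hence $\liminf\mathbb Es_n^2\ge e$.

**Upper bound.** Fix $x>e$. We show that $s_{q+1}^2\le x+o_P(1)$. Since $s_{q+1}\le\|Z\|$, this suffices. If $\mu([0,x])>0$, the bound follows from Proposition 5 and $k=o(d)$.

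Suppose instead that $\mu([0,x])=0$. On $(0,x)$ we have $G\le0$, and
$$B(x')=x'-\bar p+\int\frac{x'}{\ell-x'}\,d\mu(\ell)$$
is strictly increasing. If $B(x')<0$, then $\omega(x')<0$, and (3) gives $b(\omega(x'))>0$ and $x'=z(\omega(x'))\le e$. Hence $B(x')>0$ for all $x'\in(e,x)$. Fix such an $x'$.

In the singular bases of $S$, write $M=[M_1,Z_0]$, where the $k$ columns of $Z_0$ are pure noise, independent of $M_1$. By interlacing, $M_1^\top M_1$ also has spectral limit $\mu$. Let $\ell_i$ be its eigenvalues and $\tilde u_i$ the corresponding left singular vectors of $M_1$. Only $o_P(d)$ of the $\ell_i$ lie below $x$.

Restrict the quadratic form $M^\top M-x'I$ to the last $k$ coordinates together with the eigenvectors having $\ell_i\ge x$. Its Schur complement on the last $k$ coordinates is
$$Z_0^\top\Theta Z_0-x'I,\qquad\Theta=I-\sum_{\ell_i\ge x}\frac{\ell_i}{\ell_i-x'}\,\tilde u_i\tilde u_i^\top .$$
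The matrix $\Theta$ is bounded and independent of $Z_0$, and $d^{-1}\operatorname{tr}\Theta\to x'-B(x')$. Since $k=o(d)$, the Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^k$ show that the Schur complement equals $-B(x')I+o_P(1)$ in operator norm. So, with probability tending to one, it is negative definite and $M^\top M$ has at least $k$ eigenvalues below $x'$. ∎
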